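# About Essential Components and Lower Semicontinuity for Tilted Variational Inequalities with a Potential

Claude

*Autonomous unpublished manuscript*

**Abstract** We study variational inequalities generated by a possibly nonconvex function on a closed convex set which does not depend on the unknown. Let the function be $C^1$, or locally Lipschitz and Clarke regular, on $\mathbb R^n$. We prove that, after a Baire generic linear functional is subtracted, every bounded component of the solution set persists under all small first-order perturbations of the function and small perturbations of the set. This extends to separable reflexive Banach spaces for functions which are Lipschitz on bounded sets, weakly sequentially lower semicontinuous, regular in the Fréchet sense, and of type $(S)_+$. It fails for continuous operators without a potential. For a $C^1$ function on $\mathbb R^n$, adding a generic cubic polynomial makes the solution map lower semicontinuous, provided that $n\le2$ or the gradient is locally Hölder of order greater than $(n-2)/(n+1)$. Applications concern smoothing and Galerkin approximations. We also deduce that the gradient range of a nonzero compactly supported $C^1$ function on $\mathbb R^n$ is the closure of its interior.

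**Keywords** Solution maps · Lower semicontinuity · Essential components · Variational inequalities · Ekeland points · Gradient ranges

**Mathematics Subject Classifications (2020)** 90C31 · 49J53 · 58E05

## 1 Introduction

This paper has two goals. The first is to show that, for a wide class of variational inequalities with a potential, a generic linear perturbation stabilizes all bounded components of the solution set. No convexity of the potential and no second derivatives are involved. The second is to obtain lower semicontinuity of solution maps from assumptions on the data alone.

Let $\Lambda$ and $Y$ be topological spaces and $G:\Lambda\to2^Y$. The set $\liminf_{\lambda\to\bar\lambda}G(\lambda)$ consists of the points each of whose neighborhoods meets $G(\lambda)$ for all $\lambda$ near $\bar\lambda$. If it contains $G(\bar\lambda)$, then $G$ is lower semicontinuous (lsc) at $\bar\lambda$. The inferior open limit $\operatorname{liminfo}_{\lambda\to\bar\lambda}G(\lambda)$ of [1, 2] consists of the points having a fixed neighborhood contained in $G(\lambda)$ for all $\lambda$ near $\bar\lambda$. We write int, cl and bd for interior, closure and boundary.

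Anh, Khanh and Quy [1] examined the inclusion problem

$$(\mathrm{QVIP}_\lambda):\quad \bar x\in K_1(\bar x,\lambda),\qquad 0\in F(\bar x,y,\lambda)\ \text{ for all } y\in K_2(\bar x,\lambda).$$

Their lower semicontinuity results need either an openness property of the relation $0\in F$, or the density of strict solutions among all solutions. This density is derived from generalized convexity in [1, Theorem 6] and is assumed in [1, Theorem 7]. The latter theorem rests on the stability of strict Ekeland points (see also [3]), and its model case is a bifunction $f(y)-f(x)$. The authors note that it does not follow from their general results. This leads us to ask how much stability a potential $f$ provides by itself.

We consider the problem

$$(\mathrm{VI}_\lambda):\quad \text{find } \bar x\in K(\lambda) \text{ with } f_\lambda^\circ(\bar x;y-\bar x)\ge0\ \text{ for all } y\in K(\lambda),$$

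where $K(\lambda)$ is closed and convex and $f^\circ$ is Clarke's directional derivative [4]. It is $(\mathrm{QVIP}_\lambda)$ with $K_1=K_2=K(\lambda)$ and $F(x,y,\lambda)=f^\circ_\lambda(x;y-x)-\mathbb R_+$. For a smooth $f_\lambda$, the inequality is an equality for every $y$ at an interior solution. So arguments based on strict inequalities are not available.

Earlier results on persistence of solutions are of three kinds.

- Following Fort [5] and Kinoshita [6], one shows that all solutions are essential for a generic problem in the space of *all* data, or that *some* component is essential. Applied to the family of tilts $f-v$ of a given function, Fort's argument gives stability only with respect to $v$.
- Transversality gives stability of all solutions for most tilts. It requires second derivatives and, in infinite dimensions, a Fredholm property [7–9]. Semi-algebraic structure can replace smoothness [10, 11].
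- Critical point theory gives the persistence of essential values [12] and of isolated critical points with nontrivial critical groups [13, 14]. There the topological nontriviality is a hypothesis.

We prove that the needed nontriviality is produced by an arbitrarily small tilt. A solution at which $f$ is regular is a local strict Ekeland point, i.e., a strict local minimizer of $f+\varepsilon\|\cdot-\bar x\|$. A Mayer–Vietoris argument replaces the term $\varepsilon\|\cdot-\bar x\|$ by one linear functional of norm at most $\varepsilon$. The minimizer may be lost in this process, but a nonzero homology class remains, and it forces nearby problems to have exact solutions.

Section 2 contains the assumptions and tools. Our main results, Theorems 1 and 2, are in Section 3. In Section 4 we pass from components to individual solutions. Section 5 treats particular cases. One of them is the question whether the gradient range of a $C^1$ bump on $\mathbb R^n$ is the closure of its interior, which arose in the study of such ranges [15]. The earlier results known to us concern the plane [16–18] or bumps of class $C^{n+1}$ [19].

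## 2 About Essential Sets and Sublevel Pairs

Throughout, $X\ne\{0\}$ is a real separable reflexive Banach space with closed unit ball $B$. We use the following facts from [4] for a locally Lipschitz $f$.

- The function $f^\circ(x;h)$ is upper semicontinuous in $(x,h)$. It is sublinear in $h$, and Lipschitz in $h$ with the local Lipschitz constant of $f$.
- For $p\in C^1$, one has $(f+p)^\circ(x;h)=f^\circ(x;h)+\langle p'(x),h\rangle$.
- For all $x,y$, there is $z\in[x,y]$ with $f(y)-f(x)\le f^\circ(z;y-x)$.

**Definition 1** A function $f:X\to\mathbb R$ is *admissible* if

(A1) $f$ is Lipschitz on bounded sets and weakly sequentially lower semicontinuous;

(A2) $x_j\rightharpoonup x$ and $\liminf_j f^\circ(x_j;x-x_j)\ge0$ imply $x_j\to x$.

It is *regular* at $x$ if $f(y)\ge f(x)+f^\circ(x;y-x)-o(\|y-x\|)$ as $y\to x$.

A $C^1$ function is regular, and for it (A2) is the usual condition $(S)_+$ on $f'$. On $\mathbb R^n$, every locally Lipschitz function is admissible, and Clarke regularity implies regularity.

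A *problem* is a pair $(f,K)$ with $f$ admissible and $K\subset X$ nonempty, closed and convex. Its solution set is

$$S(f,K):=\{x\in K: f^\circ(x;y-x)\ge0\ \text{ for all } y\in K\}.$$

Subtracting $v\in X^*$ from $f$ preserves admissibility and regularity.

Fix a dense sequence $(k_i)$ in $K$. For an integer $j\ge1$, let $\mathcal U_j(f,K)$ be the set of problems $(g,L)$ such that

(C1) for $x\in jB$ and $h\in X$,
$$|g(x)-f(x)|\le \frac1j,\qquad g^\circ(x;h)\le\sup_{\|x'-x\|\le1/j}f^\circ(x';h)+\frac{\|h\|}j;$$

(C2) $\operatorname{dist}(k_i,L)\le1/j$ for $i\le j$, and $\operatorname{dist}(x,K)\le1/j$ for $x\in L\cap jB$.

**Definition 2** (i) The problem $(f,K)$ is *stably solvable* in an open set $V$ if, for some $j$, every problem in $\mathcal U_j(f,K)$ has a solution in $V$.

(ii) A set $A\subset S(f,K)$ is *essential* if $(f,K)$ is stably solvable in every open set containing $A$.

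(iii) A family of problems $(f_\lambda,K(\lambda))$ is *continuous* at $\bar\lambda$ if, for each $j$, it lies in $\mathcal U_j(f_{\bar\lambda},K(\bar\lambda))$ for all $\lambda$ near $\bar\lambda$. Its solution map is denoted by $S(\lambda)$.

These notions do not depend on the choice of $(k_i)$. A family of $C^1$ problems is continuous at $\bar\lambda$, for instance, if $f_\lambda\to f_{\bar\lambda}$ and $f'_\lambda\to f'_{\bar\lambda}$ uniformly on bounded sets and $K(\cdot)$ is Berge continuous at $\bar\lambda$.

If $p\in C^1$, $f+p$ is admissible, and $|p|,\|p'\|\le1/(2j)$ on $(j+1)B$, then

$$\mathcal U_{2j}(f+p,K)\subset\mathcal U_j(f,K).\tag{1}$$

Consequently, the following set is open:

$$O(V):=\{v\in X^*:(f-v,K)\text{ is stably solvable in }V\}.$$

For $x\in L$, define the residual

$$m_{g,L}(x):=\sup\{-g^\circ(x;y-x):y\in L,\ \|y-x\|<1\}\ge0 .$$

By the convexity of $L$,

$$g^\circ(x;y-x)\ge-m_{g,L}(x)(1+\|y-x\|)\quad\text{for all }y\in L.\tag{2}$$

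**Proposition 1** *Let $(g_j,L_j)\in\mathcal U_j(f,K)$, and let $x_j\in L_j$ form a bounded sequence with $m_{g_j,L_j}(x_j)\to0$. Then, a subsequence converges to a point of $S(f,K)$.*

*Proof* We may assume that $x_j\rightharpoonup x$. Since $\operatorname{dist}(x_j,K)\to0$, we have $x\in K$. Given $y\in K$, (C2) provides $y_j\in L_j$ with $y_j\to y$. By (2) and (C1), there are $x_j'$ with $\|x_j'-x_j\|\le1/j$ and $\liminf_j f^\circ(x_j';y_j-x_j)\ge0$. As $f$ is Lipschitz on bounded sets,

$$\liminf_j f^\circ(x_j';y-x_j')\ge0 .$$

For $y=x$, (A2) gives $x_j'\to x$, and hence $x_j\to x$. For an arbitrary $y\in K$, upper semicontinuity now gives $f^\circ(x;y-x)\ge0$. □

Taking a constant sequence of problems, we see that $S(f,K)$ meets each closed bounded set in a compact set. Also, $m_{f,K}$ is bounded away from zero on each closed bounded subset of $K$ containing no solution.

The next statement says that a solution is a local strict Ekeland point, and that finitely many linear functionals suffice to form a barrier around it.

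**Proposition 2** *Let $f$ be regular at $\bar x\in S(f,K)$ and $\varepsilon>0$. For all sufficiently small $r>0$, the following assertions hold.*

(i) *$f(x)+\varepsilon\|x-\bar x\|>f(\bar x)$ for $x\in K$ with $0<\|x-\bar x\|\le r$.*

(ii) *There are $\ell_1=0,\ell_2,\dots,\ell_N\in X^*$ of norm at most $\varepsilon$ such that $\Phi:=f+\max_{i\le N}\langle\ell_i,\cdot-\bar x\rangle$ satisfies*
$$\inf\{\Phi(x):x\in K,\ \|x-\bar x\|=r\}>f(\bar x).$$

*Proof* Assertion (i) follows from regularity. Let $(\ell_i)$, with $\ell_1=0$, be dense in the ball of radius $\varepsilon$ of $X^*$. If (ii) fails, there are $x_N\in K$ with $\|x_N-\bar x\|=r$ and

$$f(x_N)+\max_{i\le N}\langle\ell_i,x_N-\bar x\rangle\le f(\bar x)+1/N.$$

Along a subsequence, $x_N\rightharpoonup x\in K$, where $\|x-\bar x\|\le r$. By (A1), $f(x)+\langle\ell_i,x-\bar x\rangle\le f(\bar x)$ for every $i$. Hence $x=\bar x$ by (i). Moreover, $\limsup f(x_N)\le f(\bar x)$, since $\ell_1=0$.

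The midpoints $w_N:=(x_N+\bar x)/2$ converge weakly to $\bar x$, so $\liminf(f(w_N)-f(x_N))\ge0$. Choose $z_N\in[w_N,x_N]$ with $f(w_N)-f(x_N)\le f^\circ(z_N;w_N-x_N)$. The vector $\bar x-z_N$ is a multiple of $w_N-x_N$ by a factor in $[1,2]$. Thus $\liminf f^\circ(z_N;\bar x-z_N)\ge0$. As $z_N\rightharpoonup\bar x$, (A2) yields $z_N\to\bar x$. This contradicts $\|z_N-\bar x\|\ge r/2$. □

The midpoint argument is a known device for functionals of type $(S)_+$, cf. [14].

Now let $D$ be a topological space and $q:D\to\mathbb R_+$ continuous. To a continuous $\varphi:D\to\mathbb R$ we attach the pair of open sets

$$P(\varphi):=(\{\varphi<q\},\{\varphi<0\}).$$

Call $\varphi$ *acyclic* if all the integral singular homology groups $H_k(P(\varphi))$, $k\ge0$, vanish.

**Proposition 3** *If all members of a convex set $\mathcal F$ of continuous functions are acyclic, then so is the maximum of any finitely many of them.*

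*Proof* We use induction on the number of functions. Assume the claim for $N\ge1$ functions. Write a maximum of $N+1$ functions as $\max\{\psi,\varphi_0,\varphi_1\}$, where $\psi$ is the maximum of the other $N-1$ functions and is omitted if $N=1$. Set $\varphi_t:=(1-t)\varphi_0+t\varphi_1$ and

$$P[a,b]:=P(\max\{\psi,\varphi_a,\varphi_b\}),\qquad 0\le a\le b\le1 .$$

By the induction hypothesis, each $P[t,t]$ has zero homology. For $t=(a+b)/2$, the identity $\varphi_t=(\varphi_a+\varphi_b)/2$ gives, for both members of the pairs,

$$P[a,t]\cap P[t,b]=P[a,b],\qquad P[a,t]\cup P[t,b]=P[t,t].$$

The relative Mayer–Vietoris sequence [20, Section 2.2] then shows that

$$H_k(P[a,b])\to H_k(P[a,t])\oplus H_k(P[t,b])$$

is injective.

Suppose that $H_k(P[0,1])$ contains a nonzero class. Repeated halving produces nested intervals $[a_i,b_i]$, shrinking to a point $t$, such that this class stays nonzero in every $H_k(P[a_i,b_i])$. The open pairs $P[a_i,b_i]$ increase, and their union is $P[t,t]$. The class vanishes in $P[t,t]$. Since singular chains have compact carriers, it vanishes already in some $P[a_i,b_i]$, a contradiction. □

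**Remark 1** The passage from half-spaces to convex sets by homological means goes back to ideas such as Aumann's characterization of convexity [21]. Proposition 3 is an elementary relative of the microlocal cut-off results of Kashiwara and Schapira [22, Chapter V], whose theory was applied to subdifferentials by Vichery [23]. The halving is borrowed from the classical computation of the homology of the complement of a cell [20, Proposition 2B.1].

We also need a version of the standard pseudo-gradient flow.

**Proposition 4** *Let $(g,L)$ be a problem, $A\subset L$ closed, and $\beta:A\to(0,\infty)$ upper semicontinuous with $m_{g,L}>\beta$ on $A$. Let $\chi:L\to[0,1]$ be locally Lipschitz and zero outside $A$. Then, there is a continuous semiflow on $L$ which fixes the zeros of $\chi$ and whose other trajectories stay in $A$ and satisfy*

$$\|\dot x(t)\|\le\chi(x(t)),\qquad \frac{d}{dt}g(x(t))\le-\chi(x(t))\beta(x(t))\quad\text{for a.e. }t\ge0 .$$

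*Proof* For $a\in A$, choose $y_a\in L$ with $\|y_a-a\|<1$ and $g^\circ(a;y_a-a)<-\beta(a)$. With $y_a$ fixed, the first inequality persists near $a$ in $L$, and the second near $a$ in $A$. On $L\setminus A$ take $y=x$. A locally Lipschitz partition of unity gives a locally Lipschitz map $y:L\to L$ with $\|y(x)-x\|\le1$ on $L$ and $g^\circ(x;y(x)-x)\le-\beta(x)$ on $A$.

Set $Y(x):=x+\chi(x)(y(x)-x)\in L$. The equation $\dot x=Y(x)-x$ is equivalent to

$$x(t)=e^{-t}x(0)+\int_0^te^{s-t}Y(x(s))\,ds .$$

The right-hand side preserves $L$-valued paths. So Picard's method gives unique solutions in $L$, depending continuously on $x(0)$. They exist for all $t\ge0$, because the speed is at most $1$. A trajectory reaching a zero of $\chi$ remains there. Hence, one starting in $\{\chi>0\}$ stays in the closure of this set, which lies in $A$. Finally, $\frac d{dt}g(x(t))\le g^\circ(x(t);\dot x(t))$ almost everywhere. □

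Each nonempty closed convex set $L\subset X$ admits a continuous retraction $\rho_L:X\to L$ with

$$\|\rho_L(x)-x\|\le2\operatorname{dist}(x,L).$$

Indeed, near each point of $X\setminus L$ a constant value satisfies this inequality, and a partition of unity joins these values.

## 3 Essential Components of Solution Sets

**Theorem 1** *Let $(f,K)$ be a problem, $\bar x\in S(f,K)$, and $V$ a bounded open set containing $\bar x$. Assume that*

(i) *$f$ is regular at $\bar x$;*

(ii) *no point $x\in S(f,K)\cap\operatorname{bd}V$ satisfies $f(x)=f(\bar x)$.*

*Then, $0\in\operatorname{cl}O(V)$. That is, every neighborhood of $0$ in $X^*$ contains a nonempty open set of tilts $v$ for which $(f-v,K)$ is stably solvable in $V$.*

*Proof* We may assume that $f(\bar x)=0$. Put $e(x):=\operatorname{dist}(x,X\setminus V)$. Let $U$ be the open ball with center $\bar x$ and radius $R:=1+\operatorname{diam}V$. All sublevel pairs are taken in $D:=K\cap U$.

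*Step 1: an estimate near the boundary.* There is an integer $j_0$ such that $\sigma:=1/j_0$ satisfies $2\sigma<e(\bar x)$ and, for every $(g,L)\in\mathcal U_{j_0}(f,K)$,

$$[x\in L\cap\operatorname{cl}V,\ e(x)\le\sigma,\ |f(x)|\le3\sigma]\ \Longrightarrow\ m_{g,L}(x)>\sigma.\tag{3}$$

Otherwise, Proposition 1 would give a point of $S(f,K)\cap\operatorname{bd}V$ with $f=0$, contrary to (ii).

*Step 2: choice of the tilt.* Using (1), take any $\varepsilon>0$ so small that $2\varepsilon R\le\sigma$ and

$$\mathcal U_{2j_0}(f-v,K)\subset\mathcal U_{j_0}(f,K)\quad\text{whenever }\|v\|\le\varepsilon.$$

Take $r<\sigma$ and $\Phi$ from Proposition 2. Choose $\delta\in(0,\sigma^2]$ such that $\Phi(x)\ge\delta$ for $x\in K$ with $\|x-\bar x\|=r$. Define

$$q:=\min\{\delta,\sigma e\},\qquad b:=\inf_{K\cap(\bar x+rB)}\Phi\ \in[-\varepsilon r,0].$$

The function $q$ is $\sigma$-Lipschitz. It equals $\delta$ on the open set $\{e>\sigma\}$, which contains $\bar x+rB$.

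The subset $\{\Phi-b<q\}$ of $D$ meets the ball $\bar x+rB$ but not its boundary sphere, while $\{\Phi-b<0\}$ misses the ball. So a path component of the first set is disjoint from the second, and $H_0(P(\Phi-b))\ne0$. By Proposition 3, there is $v$ with $\|v\|\le\varepsilon$ such that

$$\varphi:=f-\langle v,\cdot-\bar x\rangle-b$$

is not acyclic. Note that $|\varphi-f|\le\sigma$ on $U$. It suffices to prove that $v\in O(V)$. Suppose that this is false.

*Step 3: the flow of a nearby problem without solutions.* Take a relative cycle representing a nonzero homology class of $P(\varphi)$. Let $C$ and $C_0$ be the compact carriers of the cycle and of its boundary. Choose $\nu\in(0,\sigma/3]$ with

$$\varphi-q\le-6\nu\ \text{ on }C,\qquad \varphi\le-6\nu\ \text{ on }C_0 .$$

By (C2) and the compactness of $C$, there are numbers $\eta_j\to0$, $\eta_j\ge1/j$, such that $\|\rho_L(x)-x\|\le\eta_j$ for all $x\in C$ and $(g,L)\in\mathcal U_j(f-v,K)$. Fix $j\ge2j_0$ so large that

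- $\operatorname{cl}V\subset jB$ and $2/j\le\nu$;
- $(C\cup\operatorname{cl}V)+3\eta_jB\subset U$;
- $\varphi$ and $\varphi-q$ vary by at most $\nu$ between points of $U$ at distance at most $2\eta_j$.

Some $(g,L)\in\mathcal U_j(f-v,K)$ has no solution in $V$. By (3), it has none in

$$A:=\{x\in L\cap\operatorname{cl}V:|\varphi(x)|\le2\sigma\}.$$

By Proposition 1, $m_{g,L}>\beta_0$ on $A$ for some $\beta_0\in(0,\sigma]$. Let $\beta:=\sigma$ on $A\cap\{e\le\sigma\}$ and $\beta:=\beta_0$ on the rest of $A$. This function is upper semicontinuous, and $m_{g,L}>\beta$ by (3). Apply Proposition 4 with

$$\chi:=\min\{1,\ e,\ \max\{0,2\sigma-|\varphi|\}\}.$$

Along each trajectory, $g$ is nonincreasing. So is $g-q$: where $e>\sigma$, the function $q$ is locally constant, and elsewhere $|\frac d{dt}q|\le\sigma\chi=\beta\chi$. On $A$, the difference $g-\varphi$ is within $1/j$ of a constant. Therefore,

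$$\varphi\text{ and }\varphi-q\text{ increase by at most }\nu\text{ over any time interval.}\tag{4}$$

Consider the trajectory starting at $\rho_L(x)$, where $x\in C$. By (4), $\varphi-q\le-4\nu$ along it. If $x\in C_0$, then also $\varphi\le-4\nu$ along it.

At any time when $\varphi>-3\nu$, we have $q>\nu$, and thus $e>\nu$. At such a time also $-\sigma<\varphi\le q\le\sigma$. Hence $\chi\ge\nu$, and $g$ decreases at a rate of at least $\nu\beta_0$. Since $g$ is bounded on $A$, there is $T$, independent of $x$, such that $\varphi\le-3\nu$ at some time in $[0,T]$. By (4), $\varphi\le-2\nu$ at time $T$.

*Step 4: the contradiction.* Move each $x\in C$ along the segment to $\rho_L(x)$, and then along the flow up to time $T$. Every point of this homotopy is within $\eta_j$ of $K$ and within $\eta_j$ of $C\cup\operatorname{cl}V$. Composing with $\rho_K$ moves these points by at most $2\eta_j$.

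We obtain a homotopy in $D$ which starts at the inclusion of $C$. Throughout it, $\varphi-q\le-3\nu$ on the image of $C$ and $\varphi\le-3\nu$ on the image of $C_0$. At its end, $\varphi\le-\nu$ on the image of $C$. So the inclusion $(C,C_0)\to P(\varphi)$ is homotopic, as a map of pairs, to a map into $\{\varphi<0\}$. The chosen class is therefore zero, a contradiction. □

**Remark 2** Let a family be continuous at $\bar\lambda$ with value $(f,K)$ there, and put

$$\mathcal R(\lambda):=\{v\in X^*:S(f_\lambda-v,K(\lambda))\cap V\ne\emptyset\}.$$

By (1), $O(V)\subset\operatorname{liminfo}_{\lambda\to\bar\lambda}\mathcal R(\lambda)$. Thus Theorem 1 gives $0\in\operatorname{cl}\operatorname{liminfo}_{\lambda\to\bar\lambda}\mathcal R(\lambda)$. This density property in the space of tilts takes the place of the density of strict solutions used in [1].

**Theorem 2** *Let $(f,K)$ be a problem with $f$ regular at every point of $K$. There is a dense $G_\delta$ set $\mathcal G\subset X^*$ such that, for each $v\in\mathcal G$,*

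(i) *for every $c\in\mathbb R$, every bounded connected component of*
$$S_c(v):=\{x\in S(f-v,K):f(x)-\langle v,x\rangle=c\}$$
*is essential;*

(ii) *every bounded connected component of $S(f-v,K)$ is essential.*

*Proof* Let $\mathcal V$ be the countable family of finite unions of open balls with rational radii and centers in a fixed countable dense subset of $X$. The boundary of an open set is closed and nowhere dense. By Baire's theorem,

$$\mathcal G:=X^*\setminus\bigcup_{V\in\mathcal V}\operatorname{bd}O(V)$$

is a dense $G_\delta$ set.

Let $v\in\mathcal G$, let $A$ be a bounded component of $Z:=S_c(v)$, and let $W\supset A$ be open. By Proposition 1, $Z$ is closed and locally compact, and $A$ is compact. The Šura-Bura theorem states that a compact component of a locally compact Hausdorff space has a base of compact open neighborhoods. So there is a compact set $Z_0$, open in $Z$, with $A\subset Z_0\subset W$.

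Covering $Z_0$ by small balls, we find $V\in\mathcal V$ with $Z_0\subset V\subset W$ and $Z\cap\operatorname{bd}V=\emptyset$. Theorem 1, applied to $f-v$ and any $\bar x\in A$, gives $v\in\operatorname{cl}O(V)$. As $v\notin\operatorname{bd}O(V)$, we get $v\in O(V)\subset O(W)$. This proves (i).

A bounded component of $S(f-v,K)$ contains a component of some $S_c(v)$, and (ii) follows. □

If $K$ is bounded, Theorem 2 covers all components. The following examples explain the role of the assumptions.

**Example 1** (a tilt is needed) Let $f(x)=x^3$ and $K=[-1,1]$. Then, $S(f,K)=\{-1,0\}$, while $S(f-v,K)=\{-1\}$ for $v<0$. So the component $\{0\}$ is not essential.

**Example 2** (a potential is needed) Let $\gamma:\mathbb R_+\to\mathbb R^2$ be continuous, with $\gamma([0,1])=[-1,1]^2$ and $\gamma(t)=(1,1)$ for $t\ge1$. Put $T(x):=\gamma(\|x\|)$ on $K=\mathbb R^2$. The tilted variational inequality is the equation $T(x)=v$. For every $v\in(-1,1)^2$, its solution set is nonempty and compact. However, $\gamma$ is a uniform limit of polygonal paths missing $v$. Hence, for each $v$ in this open square, arbitrarily small uniform perturbations of $T$ remove all solutions.

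**Example 3** (the constraint cannot depend arbitrarily on the unknown) With $T$ from Example 2, take the continuous constraint maps $K_1(x)=K_2(x)=\{x-T(x)\}$. For any potential and any tilt, the solution set is $T^{-1}(0)$. It is removed by arbitrarily small perturbations of the constraint.

**Example 4** (condition (A2) cannot be dropped in Theorem 1) On $X=K=\ell^2$, let $f(x)=\sum_i x_i^2/(2i)$. This function is smooth and convex, satisfies (A1), and has $0$ as its only critical point. Since $f'$ is a compact linear operator, the tilts having a solution in a given bounded set form a nowhere dense set.

## 4 Lower Semicontinuity of Solution Maps

**Corollary 1** *In the setting of Theorem 2, let $v\in\mathcal G$. Let a family be continuous at $\bar\lambda$ with value $(f-v,K)$ there.*

(i) *If $\{x\}$ is a component of some $S_c(v)$, in particular if $x$ is an isolated solution, then $x\in\liminf_{\lambda\to\bar\lambda}S(\lambda)$.*

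(ii) *If $S(\bar\lambda)$ is bounded, the map of stationary values $\lambda\mapsto f_\lambda(S(\lambda))$ is lsc at $\bar\lambda$.*

*Proof* Assertion (i) follows from Theorem 2(i). For (ii), let $c$ be a stationary value and $\eta>0$. A component of $S_c(v)$ has a bounded open neighborhood on which $|f-v-c|<\eta$. For $\lambda$ near $\bar\lambda$, this neighborhood meets $S(\lambda)$, and $|f_\lambda-c|<2\eta$ on it. □

We now remove all conditions on the solution set. Let $\mathcal P_3$ be the finite-dimensional space of polynomials of degree at most $3$ on the Euclidean space $\mathbb R^n$.

**Theorem 3** *Let $f\in C^1(\mathbb R^n)$ and let $K\subset\mathbb R^n$ be nonempty, closed and convex. Assume one of the following:*

(a) *$n\le2$;*

(b) *$n\ge3$ and $\nabla f$ is locally Hölder of some order $\alpha\in\left(\frac{n-2}{n+1},1\right]$.*

*Then, for all $p$ in a dense $G_\delta$ subset of $\mathcal P_3$, every point of $S(f+p,K)$ is essential. Hence, for every family which is continuous at $\bar\lambda$ with value $(f+p,K)$ there, the solution map is lsc at $\bar\lambda$.*

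*Proof* For an open ball $W$ with rational center and radius, let $O_3(W)$ be the set of $p\in\mathcal P_3$ for which $(f+p,K)$ is stably solvable in $W$. It is open by (1). We show that

$$S(f+p_0,K)\cap W\ne\emptyset\ \Longrightarrow\ p_0\in\operatorname{cl}O_3(W).\tag{5}$$

The complement of $\bigcup_W\operatorname{bd}O_3(W)$ is then the required set.

Since $f+p_0$ satisfies the same assumptions as $f$, we may take $p_0=0$. Let $\bar x\in S(f,K)\cap W$, and assume that $f(\bar x)=0$. Choose $r>0$ with $\bar x+rB\subset W$. Let $Q$ be the unit ball, for some norm, of the space of $p\in\mathcal P_3$ with $p(\bar x)=0$ and $\nabla p(\bar x)=0$. The gradients $\nabla(f+p)$, $p\in Q$, have a common nondecreasing modulus of continuity $\omega$ on $\bar x+rB$. We may take $\omega(t)\ge t$, and $\omega(t)=O(t^\alpha)$ as $t\to0$ in case (b).

Let $\Pi$ be the metric projection onto $K$, and $z_p(x):=x-\nabla(f+p)(x)$. Then, $x\in S(f+p,K)$ if and only if $x=\Pi(z_p(x))$. The point $\bar z:=z_p(\bar x)$ is independent of $p\in Q$, and $\bar x$ solves all these problems. Call $p\in Q$ *bad* if some $x\in S(f+p,K)$ satisfies

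$$(f+p)(x)=0,\qquad\|z_p(x)-\bar z\|=r .$$

We claim that the bad polynomials form a Lebesgue null set in $Q$.

For $x$ as above, $\|x-\bar x\|\le r$, because $\Pi$ is nonexpansive. Also $r\le\|x-\bar x\|+\omega(\|x-\bar x\|)$. So $x$ belongs to a fixed compact annulus $M$ not containing $\bar x$.

For small $t>0$, cover the sphere $\|z-\bar z\|=r$ by $O(t^{1-n})$ sets of diameter at most $t$. Consider one of them which contains a point $z_1$ arising from a bad polynomial, and put $x_1:=\Pi(z_1)\in M$. Let $p$ be any bad polynomial, with a corresponding solution $x$, such that $z:=z_p(x)$ lies in the same set. Then $\|x-x_1\|\le t$ and $\nabla(f+p)(x)=x-z$, so

$$\|\nabla(f+p)(x_1)-(x_1-z_1)\|\le\omega(t)+2t\le3\omega(t).$$

The characterization of the projections of $z$ and $z_1$ gives

$$0\le\langle x-z,x_1-x\rangle\le\langle(x-z)-(x_1-z_1),x_1-x\rangle\le2t^2 .$$

Since $(f+p)(x)=0$, a first-order expansion at $x$ yields

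$$|(f+p)(x_1)|\le2t^2+t\omega(t)\le3t\omega(t).$$

Thus $(p(x_1),\nabla p(x_1))$ lies in a subset of $\mathbb R^{n+1}$ which is independent of $p$ and has volume $O(t\omega(t)^{n+1})$.

The linear map $p\mapsto(p(x_1),\nabla p(x_1))$ is onto $\mathbb R^{n+1}$, as one sees by multiplying $\|\cdot-\bar x\|^2$ by affine functions. By compactness, its least singular value is bounded away from zero for $x_1\in M$. Summing over the covering, we find that the bad set has outer measure

$$O\big(t^{2-n}\omega(t)^{n+1}\big).$$

Under (a) or (b), this tends to zero with $t$. The claim is proved.

Choose an arbitrarily small $p\in Q$ which is not bad, and set

$$V:=\{x:\|x-\bar x\|<r,\ \|z_p(x)-\bar z\|<r\}\subset W .$$

Every $x\in S(f+p,K)$ satisfies $\|x-\bar x\|\le\|z_p(x)-\bar z\|$. So a solution on $\operatorname{bd}V$ has $\|z_p(x)-\bar z\|=r$, and therefore $(f+p)(x)\ne0$. By Theorem 1, $p-v\in O_3(W)$ for some arbitrarily small linear functionals $v$. This proves (5). □

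**Remark 3** In $\mathbb R^3$, any Hölder order greater than $1/4$ suffices. We do not know whether the bound in (b) is sharp, or whether components can be replaced by points in Theorem 2. Our stability statements concern perturbed problems which again have a potential.

## 5 Particular Cases

### 5.1 Ranges of Gradients

**Corollary 2** *Let $f\in C^1(X)$ be admissible, which is automatic for $X=\mathbb R^n$. For every bounded open set $V$,*

$$f'(V)\setminus f'(\operatorname{bd}V)\subset\operatorname{cl}\operatorname{int}f'(V).$$

*Proof* Let $v$ belong to the left-hand side, and apply Theorem 1 to $(f-v,X)$. We get $v\in\operatorname{cl}O(V)$, where $O(V)$ is an open subset of $f'(V)$. □

No assumption on the degree of $f'$ is made here. By Example 2, the inclusion is false for general continuous maps.

**Corollary 3** *If $f\in C^1(\mathbb R^n)$ has compact support and is not identically zero, then*

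$$\nabla f(\mathbb R^n)=\operatorname{cl}\operatorname{int}\nabla f(\mathbb R^n).$$

*Proof* Take an open ball $V$ containing the support. By Corollary 2, each nonzero value of $\nabla f$ belongs to the right-hand side. The range is connected and is not a single point, so $0$ is a limit of nonzero values. The reverse inclusion holds because the range is compact. □

For $n=2$, this was proved in [16] for $C^2$ bumps and in [17] for gradients with modulus of continuity $o(\sqrt t)$. The structure of planar $C^1$ functions with nowhere dense gradient range is described in [18]. For general $n$, the result of [19] requires $f\in C^{n+1}$.

### 5.2 Smoothing of Nonsmooth Problems

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Let $f_\eta$ be its convolution with a smooth probability density supported in $\eta B$. It is well known that limits of stationary points of the smoothed problems are stationary for $f$. The following is a generic converse.

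**Corollary 4** *Let $f$ be Clarke regular and $K$ nonempty, closed and convex. For all $v$ in a dense $G_\delta$ subset of $\mathbb R^n$, independent of the densities used, and every bounded component $A$ of $S(f-v,K)$,*

$$\inf\{\operatorname{dist}(x,A):x\in S(f_\eta-v,K)\}\to0\quad\text{as }\eta\downarrow0 .$$

*Proof* We have $f_\eta\to f$ uniformly on bounded sets. Averaging the almost everywhere defined gradient of $f$ gives $\langle\nabla f_\eta(x),h\rangle\le\sup_{\|x'-x\|\le\eta}f^\circ(x';h)$. So, for each $j$, $(f_\eta-v,K)\in\mathcal U_j(f-v,K)$ when $\eta$ is small. Apply Theorem 2. □

### 5.3 Quasilinear Elliptic Problems

Let $\Omega\subset\mathbb R^d$ be bounded and open, $1<p<\infty$, and $X=W^{1,p}_0(\Omega)$. Let $a:\Omega\times\mathbb R\to\mathbb R$ be a Carathéodory function with $|a(\xi,t)|\le c(1+|t|^{s-1})$, where $1<s<p^*$ and $p^*$ is the critical Sobolev exponent. For a nonempty closed convex set $K\subset X$ and $v\in X^*$, consider the problem of finding $u\in K$ such that

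$$\int_\Omega|\nabla u|^{p-2}\nabla u\cdot\nabla(w-u)\,d\xi\ \ge\ \int_\Omega a(\xi,u)(w-u)\,d\xi+\langle v,w-u\rangle\quad\text{for all }w\in K.\tag{6}$$

It includes obstacle problems and, for $K=X$, the Dirichlet problem $-\Delta_pu=a(\xi,u)+v$.

**Corollary 5** *For all $v$ in a dense $G_\delta$ subset of $X^*$, every bounded component $A$ of the solution set of (6) is essential. In particular, let $K_i\subset K$ be nonempty closed convex sets with $\operatorname{dist}(w,K_i)\to0$ for each $w\in K$. Then, for large $i$, problem (6) with $K_i$ in place of $K$ has solutions $u_i$ with $\operatorname{dist}(u_i,A)\to0$.*

*Proof* The functional

$$f(u):=\frac1p\int_\Omega|\nabla u|^p\,d\xi-\int_\Omega\int_0^{u(\xi)}a(\xi,t)\,dt\,d\xi$$

is $C^1$, and its derivative is bounded on bounded sets. Its first term is convex, with derivative $-\Delta_p$ of type $(S)_+$. Its second term is weakly sequentially continuous and has a completely continuous derivative (see [24] for these facts). So $f$ is admissible and regular, and Theorem 2 applies. For each $j$, we have $(f-v,K_i)\in\mathcal U_j(f-v,K)$ when $i$ is large. □

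Thus, for a generic load, no conforming Galerkin scheme with the above approximation property misses a bounded component of solutions. The Sard–Smale arguments of [7, 9] do not apply in this generality, since $a$ is only continuous in $t$ and the linearization of $-\Delta_p$ is degenerate or singular for $p\ne2$.
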